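\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\KL}[2]{\operatorname{KL}(#1\Vert #2)}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eos}{\langle\mathrm{eos}\rangle}
\newcommand{\V}{\mathcal V}

\title{Decoding-Time Multi-Objective Alignment\\ with Imperfect Base Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-objective decoding (MOD) combines language models aligned to separate rewards, so that any weighting of the rewards can be served without retraining. Its key theorem (Shi et al., 2024) assumes exactly optimal base policies, and concludes that the maximizer of the MOD score is the likeliest response above \emph{some} reward threshold. We weaken the assumption and strengthen the conclusion, allowing base policy $i$ to be only $\eps_i$-optimal for its training objective. For every strong-barrier divergence and \emph{every} threshold, we give a token-level decoder that returns the likeliest response guaranteed to meet the threshold, with instance-optimal query cost. For randomized outputs, we determine the minimax regret exactly in the limit of finely divided response spaces. Under Reverse KL-divergence, MOD can have unbounded regret for arbitrarily small training errors. \textbf{Clipped MOD} has regret at most $2\delta/(A-\delta)$, where $\delta=\max_i\eps_i^{w_i}$, the $w_i$ are the preference weights, and $A$ is the overlap of the base policies. This rate is optimal, and the constant $2$ cannot be lowered. Under Forward KL-divergence, JSD and $\alpha$-divergences, no decoder has regret that vanishes with the training error uniformly over response spaces.
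\end{abstract}

\section{Introduction}
Language models (LMs) are usually aligned by maximizing a reward minus a divergence from a reference policy~\cite{ouyang,dpo,fdpo}. Users weigh objectives such as helpfulness and safety differently, and one model per weighting is too expensive to train. Shi et al.~\cite{shi} therefore train one base policy per objective and combine the policies while decoding. Their key theorem says that the maximizer of an explicit, normalization-free score has the largest reference probability among all responses whose weighted reward reaches a certain threshold.

This guarantee has three gaps. The user cannot choose the threshold, and for a low enough threshold even the mode of the reference policy satisfies the conclusion. The maximizer ranges over whole responses, whereas the algorithm is a greedy or beam search. Finally, every base policy must be exactly optimal. The error analysis in~\cite{shi} relaxes this only for Reverse KL-divergence, and only when \emph{every} response has a nearly correct log-probability. Guarantees for alignment training typically provide something weaker, namely a small gap in the regularized objective~\cite{xiong,wu}.

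We ask: \textit{If each base policy is only known to be nearly optimal for its own objective, what is the best guarantee a decoder can give for the weighted objective?} Table~\ref{tab} compares our answers with those of~\cite{shi}.

\begin{table}[h]
\caption{Comparison of guarantees.}\label{tab}
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Divergence & Base policies & Conclusion & Optimality\\
\midrule
\cite[Thms.~1, 5]{shi} & strong-barrier & exact & some threshold & --\\
\cite[Thm.~4]{shi} & Reverse KL & uniform log-error & regret bound & --\\
Theorem~\ref{thm:key} & strong-barrier & $\eps_i$-optimal & every threshold, token-level & queries, per instance\\
Theorem~\ref{thm:minimax} & strong-barrier & $\eps_i$-optimal & regret $\V$ & exact under refinement\\
Theorem~\ref{thm:clip} & Reverse KL & $\eps_i$-optimal & regret $2\delta/(A-\delta)$ & rate and constant\\
\bottomrule
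\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=2em,itemsep=0em]
\item We extend the key theorem to every threshold and every level of training error. The new decoder is exact, works token by token and uses no normalization factor. After scoring one anchor response, it makes only queries that every correct decoder must make. This strengthens the key theorem even when the base policies are exact. See Section~\ref{sec:key}.
\item For randomized outputs, we characterize the minimax decoder for every strong-barrier function. For Reverse KL-divergence, clipping the MOD score attains the minimax regret to first order. See Sections~\ref{sec:minimax} and~\ref{sec:clip}.
\item We show that unclipped MOD is unstable and that the rate $\max_i\eps_i^{w_i}$ cannot be improved. None of the other barrier divergences listed in~\cite{shi} has a better rate, and three of them have no vanishing rate. See Section~\ref{sec:theory}.
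\end{itemize}

\section{Preliminaries}
We fix a prompt and omit it from the notation. The response set $\mathcal Y$ is finite. The reference policy $\mu=\pi_{\rm ref}$ and the base policies $\pi_1,\dots,\pi_M$ have full support, and together they form an \emph{instance}. We assume $M\ge2$, with positive weights $w_i$ summing to one.

\textbf{Single-objective alignment.} A \emph{strong-barrier function} is a strictly convex $f\in C^1(0,\infty)$ with $f(1)=0$ and $f'(0+)=-\infty$. (The definition in~\cite{shi} asks for strong convexity. Strict convexity suffices here and covers all the barrier examples given there.) We set $f(0)=f(0+)$ and $f=+\infty$ on $(-\infty,0)$. Let $f^*$ be the convex conjugate and $g=(f')^{-1}$. Rewards are measured in units of the regularization parameter, so that $\beta=1$. Write
\[
\Omega(\pi)=\sum_y\mu(y)f\Big(\frac{\pi(y)}{\mu(y)}\Big),\qquad
\Reg(\pi;R)=\max_{\pi'}\big[\langle R,\pi'\rangle-\Omega(\pi')\big]-\big[\langle R,\pi\rangle-\Omega(\pi)\big].
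\]

\textbf{The key theorem of MOD.} For rewards $R_1,\dots,R_M$, put
\[
r=\sum_iw_iR_i,\qquad a_i=\frac{\pi_i}{\mu},\qquad s=\sum_iw_if'(a_i),\qquad m=\mu\,g(s).
\]
The function $m$ is the MOD score. For Reverse KL-divergence, $f(u)=u\log u$, it equals $\prod_i\pi_i^{w_i}$. The key theorem~\cite[Theorems~1 and~5]{shi} assumes $\Reg(\pi_i;R_i)=0$ for all $i$. It concludes that, for some $C'$, a maximizer of $m$ solves
\begin{equation}\label{eq:key}
\max_y\ \mu(y)\quad\text{subject to}\quad r(y)\ge C'.
\end{equation}

\textbf{Formal problem formulation.} The decoder knows $f$, $w$ and tolerances $\eps_i\ge0$, and has access to the policies. It does not see the rewards. We call $(R_1,\dots,R_M)$ \emph{consistent} if
\[
\Reg(\pi_i;R_i)\le\eps_i\quad\text{for all }i,
\]
and we want guarantees that hold for all consistent rewards. Adding constants to the rewards preserves consistency, so a threshold has to be stated relative to something. We use an arbitrary \emph{anchor} response $y_0$ and a margin $C\in\mathbb R$. A response $y$ is \emph{certified} if $r(y)\ge r(y_0)+C$ for all consistent rewards. For a randomized output $\pi$, we measure the \emph{worst-case regret}
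\[
\rho(\pi)=\sup\{\Reg(\pi;r):(R_1,\dots,R_M)\text{ is consistent}\}.
\]

\section{Proposed Method: Decoding from Imperfect Base Policies}
\subsection{The key theorem for every threshold}\label{sec:key}
In this subsection the policies are autoregressive, with positive next-token probabilities. A \emph{prefix} is a string of fewer than $H$ ordinary tokens. A response is either a prefix followed by $\eos$ or a string of $H$ ordinary tokens. We write $\pi(z)$ for the probability that a response begins with $z$. A \emph{query} at a prefix returns the $M+1$ next-token distributions there.

Let $y$ have probability $q$ under $\pi_i$ and $p$ under $\mu$. Moving mass $t$ from $y$ to $y_0$ cannot improve $\pi_i$ by more than $\eps_i$. Hence $R_i(y)-R_i(y_0)$ is at least
\begin{equation}\label{eq:ell}
\ell_i(q,p)=\sup_{0<t<q}\frac1t\left\{\int_0^t\Big[f'\Big(\frac{q-x}{p}\Big)-f'\Big(\frac{\pi_i(y_0)+x}{\mu(y_0)}\Big)\Big]dx-\eps_i\right\}.
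\end{equation}
We give each prefix $z$ the priority
\[
P(z)=\sup\Big\{p\in(0,\mu(z)]:\ \sum_iw_i\,\ell_i(\pi_i(z),p)\ge C\Big\},\qquad\sup\emptyset=0,
\]
and search in order of decreasing priority. Appendix~\ref{app:pipe} gives the pipeline, which we call \emph{best-first decoding}. Let $\OPT$ be the largest reference probability of a certified response, or $0$ if there is none.

\begin{theorem}[Key theorem for every threshold]\label{thm:key}
Let $f$ be a strong-barrier function, and let $\eps_i\ge0$, $y_0$ and $C$ be arbitrary. Let $\mathcal Z$ be the set of prefixes $z$ with $P(z)>\OPT$ that are not prefixes of $y_0$.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item A response $y\ne y_0$ is certified if and only if $\sum_iw_i\,\ell_i(\pi_i(y),\mu(y))\ge C$.
\item Best-first decoding returns $\OPT$ and, if $\OPT>0$, a certified response attaining it. It queries only the prefixes of $y_0$ and members of $\mathcal Z$. If $\OPT>0$, then
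\[
|\mathcal Z|\le\frac{H}{\OPT}\min\Big\{1,\frac{M}{g(s(y_0)+C)}\Big\}.
\]
\item Suppose a randomized decoder returns $\OPT$ with probability at least $1-\gamma$ on every instance. Then, on every instance, it queries each $z\in\mathcal Z$ with probability at least $1-2\gamma$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:key} for the proof. A decoder that returns only an optimal response can compute $\OPT$ with $H$ more queries, so (iii) also bounds its cost, up to that additive term.

\begin{remark}[Exact base policies]
If all $\eps_i=0$, then $\ell_i(q,p)=f'(q/p)-f'(a_i(y_0))$, and a response is certified exactly when it is feasible. Theorem~\ref{thm:key} then solves~\eqref{eq:key} at every threshold $C'=r(y_0)+C$. For Reverse KL-divergence the priority is a capped MOD score:
\[
P(z)=\min\Big\{\mu(z),\ e^{-C}\frac{\mu(y_0)}{m(y_0)}\prod_i\pi_i(z)^{w_i}\Big\}.
\]
\end{remark}

\subsection{Randomized outputs: reformulation via Legendre transform}\label{sec:minimax}
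In~\eqref{eq:ell}, training error costs at least $\eps_i/\pi_i(y)$. By Theorem~\ref{thm:key}(i) this loss is unavoidable, and it is large when individual responses are unlikely. A randomized output can spread the risk.

Problem~\eqref{eq:key} minimizes $\KL{\pi}{\mu}$ over point masses subject to a reward threshold. A regret bound gives the corresponding statement over all policies: any policy whose expected reward is at least that of $\pi$ has divergence at least $\Omega(\pi)-\rho(\pi)$. We therefore minimize $\rho$.

For $t\in(0,\infty)^M$ and $\lambda\in\mathbb R$, define
\begin{align}
W_{t,\lambda}(h;a)&=\sup_{v>0}\Big\{f(h)-f(v)+\lambda(v-h)+\sum_i\frac{w_i}{t_i}\big[f\big(a_i+t_i(v-h)\big)-f(a_i)\big]\Big\},\label{eq:W}\\
U(\pi)&=\inf_{t,\lambda}\Big\{\sum_i\frac{w_i\eps_i}{t_i}+\sum_y\mu(y)\,W_{t,\lambda}\Big(\frac{\pi(y)}{\mu(y)};a(y)\Big)\Big\},\qquad\V=\inf_\pi U(\pi),\label{eq:U}
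\end{align}
where $a=(a_1,\dots,a_M)$. The unknown reward functions have been replaced by $M+1$ scalars.

To model large response spaces, let the \emph{$k$-th refinement} of an instance split each response into $2^k$ copies, which share its probability equally under each policy. Likelihood ratios are unchanged. Let $\rho_k(\pi)$ be the worst-case regret of the evenly split $\pi$, and let $\rho_k^\star$ be the least worst-case regret of \emph{any} policy on the refinement.

\begin{theorem}[Minimax decoder]\label{thm:minimax}
Let $f$ be a strong-barrier function and let all $\eps_i>0$. For every $\pi$, we have $\rho(\pi)\le\rho_k(\pi)\uparrow U(\pi)$ as $k\to\infty$. Moreover $\rho_k^\star\uparrow\V$, and $U(\pi)=\V$ for some policy whose ratio $\pi(y)/\mu(y)$ depends on $y$ only through $a(y)$.
\end{theorem}
See Appendix~\ref{app:minimax} for the proof.

\begin{remark}[Clipping]
If $h>a_i/t_i$, then small values of $v$ make~\eqref{eq:W} infinite. For every $f$, a finite bound in~\eqref{eq:U} therefore requires $\pi\le\pi_i/t_i$ for \emph{each} $i$.
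\end{remark}

\subsection{Main algorithm: clipped MOD for Reverse KL-divergence}\label{sec:clip}
For $f(u)=u\log u$, it is enough to impose this constraint on the MOD score. Given levels $L_i$, define
\begin{equation}\label{eq:clip}
\tilde m(y)=\min\Big\{\prod_i\pi_i(y)^{w_i},\ L_1\pi_1(y),\ \dots,\ L_M\pi_M(y)\Big\},\qquad\tilde\pi\propto\tilde m.
\end{equation}
Let $A=\sum_y\prod_i\pi_i(y)^{w_i}\in(0,1]$ be the \emph{overlap} of the base policies, and let $\delta=\max_i\eps_i^{w_i}$. The \emph{default levels} are $L_i=\delta^{1-1/w_i}$, with $L_i=\infty$ if $\delta=0$. They do not depend on the instance.

\begin{theorem}[Clipped MOD]\label{thm:clip}
Let $f(u)=u\log u$.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item With the default levels, $\rho(\tilde\pi)\le 2\delta/(A-\delta)$ whenever $\delta<A$.
\item With the default levels, let $\hat y$ maximize $\tilde m$. For all consistent rewards, $\mu(\hat y)$ is at least $1-4\sqrt{2\delta/\tilde m(\hat y)}$ times the optimum of~\eqref{eq:key} at $C'=r(\hat y)$.
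\item If all $\eps_i>0$ and $\V<\V'<1/2$, then some choice of levels gives $\rho(\tilde\pi)\le\V'/(1-\sqrt{2\V'})$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:clip} for the proof. At $\delta=0$, part (ii) is the original key theorem for this divergence. Part (iii) says that well-chosen levels attain $(1+o(1))\V$ as $\V\to0$.

To sample from $\tilde\pi$, draw $y$ from $\sum_iw_i\pi_i$ and accept it with probability $\tilde m(y)/\sum_iw_i\pi_i(y)$, which is at most one by the AM--GM inequality. In the setting of (i), the proof shows $\sum_y\tilde m(y)\ge A-\delta$, so the expected number of draws is at most $1/(A-\delta)$.

\textbf{Comparison with the earlier error bound.} Theorem~4 of~\cite{shi} bounds the regret of $\pi_w\propto m$ by $2e^{C_0}\mathcal L$. There $C_0$ bounds the divergences $\KL{\mu}{\cdot}$ of the base policies and of the exact optima, and $\mathcal L$ bounds every log-probability error. Since $A\ge e^{-C_0}$ by Jensen's inequality, part (i) gives $4e^{C_0}\delta$ when $\delta\le e^{-C_0}/2$, with no pointwise assumption. The two hypotheses lead to different behavior. Under the pointwise one, Hoeffding's lemma already bounds the regret of $\pi_w$ by $\mathcal L^2/2$. Under ours, that regret is unbounded, as we show next.

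\section{Theoretical Analysis}\label{sec:theory}
\subsection{Failure of unclipped MOD and optimality of the rate}
\begin{theorem}\label{thm:lower}
Let $f(u)=u\log u$, let all $\eps_i>0$, and fix $A\in(0,1)$. There is a sequence of two-response instances, with overlap tending to $A$, along which
\[
\rho(\pi_w)\to\infty\qquad\text{and}\qquad\liminf\ \min_\pi\rho(\pi)\ge\log\Big(1+\frac{(1-A)\delta}{A}\Big).
\]
If $M=2$, $w_1=w_2$ and $\eps_1=\eps_2$, three-response instances give the lower bound $\log(1+2\delta\sqrt{1-A}/A)$.
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

\begin{remark}[The price of not retraining]
For $2\delta\le A\le1/2$, Theorems~\ref{thm:clip} and~\ref{thm:lower} place the worst-case minimax regret between $\delta/(3A)$ and $4\delta/A$. Taking $\delta\ll A\ll1$ in the three-response bound shows that the constant $2$ in Theorem~\ref{thm:clip}(i) is sharp. With $M$ equal weights and a common tolerance $\eps$, the optimal rate is $\eps^{1/M}/A$. The required training accuracy is thus exponential in the number of objectives.
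\end{remark}

\subsection{Other barrier functions}
Let $\Lambda(\lambda)=\sum_y\mu(y)g(s(y)+\lambda)$, and let $\lambda_0$ solve $\Lambda(\lambda_0)=1$. In the notation of~\cite{shi}, $\lambda_0=-Z(x)$. For Reverse KL-divergence, $\lambda_0=\log(1/A)$.

\begin{theorem}\label{thm:other}
Let $f\in C^2(0,\infty)$ be a strong-barrier function with $uf''(u)\to c<\infty$ as $u\to\infty$. Let all $\eps_i>0$.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item If $c=0$, every instance with $\lambda_0>0$ has $\V\ge\int_0^{\lambda_0}(1-\Lambda(x))\,dx>0$, however small the $\eps_i$ are.
\item If $c>0$, there are $c_1,c_2>0$, depending only on $f$ and $w$, such that for all small enough $\delta=\max_i\eps_i^{w_i}$, some instance with $|\lambda_0|\le c_1$ has $\V\ge c_2\delta$.
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:other} for the proof.

\begin{remark}[A barrier is not sufficient]
Shi et al.\ prove that multi-objective decoding needs a barrier function. With imperfect base policies, the growth of $f$ at infinity matters as well. Forward KL-divergence, JSD and the $\alpha$-divergences with $0<\alpha<1$ have $c=0$. Their derivatives $f'$ are strictly concave, so $\Lambda(0)<1$ and $\lambda_0>0$ unless all base policies coincide. Part (i) therefore applies whenever the base policies differ. Jeffreys divergence has $c=1$ and falls under (ii).
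\end{remark}

\section{Related Work}
\textbf{Multi-objective LM alignment.} The closest work is~\cite{shi}, which builds on the closed form in~\cite{fdpo} and improves on parameter merging~\cite{soups}. Later decoders optimize the worst objective~\cite{rmod,tamd}. That is robustness to the weights, whereas we study robustness to training error. Hunt et al.~\cite{hunt} correct the difference between stepwise and global composition of entropy-regularized policies, and Chan et al.~\cite{chan} sample global LM ensembles by sequential Monte Carlo. Theorem~\ref{thm:lower} shows that even an exact sample from the global product can be poor. We know of no earlier minimax analysis of decoding from $\eps$-optimal base policies.

\textbf{Decisions under reward uncertainty.} Sets of rewards consistent with sub-optimal experts appear in inverse reinforcement learning~\cite{poiani}, and minimax regret over reward sets appears in~\cite{regan}. Inference-time alignment with one inaccurate reward model is analyzed in~\cite{huang,sriraman}. Clipping density ratios is familiar from importance sampling~\cite{ionides}, and minima and geometric means of models are used in~\cite{vyas} for copyright protection. The dual description of the normalization factor in Lemma~\ref{lem:dual} is standard; see~\cite{daunas}.

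\textbf{Exact search.} Exact and best-first search for likely sequences are studied in~\cite{stahlberg,meister}. Our proof of Theorem~\ref{thm:key}(iii) follows the adversary argument of Dechter and Pearl for A$^*$~\cite{dechter}. Our additions are the exact certificate~\eqref{eq:ell} and the tight priority derived from it.

\section{Conclusion}
The key theorem of MOD extends to every threshold, to exact token-level decoding and to imperfect base policies. For randomized outputs under Reverse KL-divergence, clipping the MOD score gives the optimal dependence on training error.

This work has several limitations. 1) It is theoretical and reports no experiments. 2) The query cost in Theorem~\ref{thm:key}, although optimal, can be exponential in the response length. 3) For general $f$, the minimax decoder is given by an optimization problem over the whole instance, and we prove an explicit upper rate only for Reverse KL-divergence. 4) The lower bounds assume nothing about the rewards beyond consistency, and further structure may allow better rates.

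\appendix
\section{Pipeline of Best-First Decoding}\label{app:pipe}
A prefix $z$ has priority $P(z)$. A response $y$ has priority $\mu(y)$ if it is certified, and $0$ otherwise. Certification is tested by Theorem~\ref{thm:key}(i), except that $y_0$ is certified exactly when $C\le0$. Items of priority zero are discarded.
\begin{enumerate}[itemsep=0em]
\item Query every prefix of $y_0$. Put all their unqueried children, including those that are responses, in a priority queue.
\item If the queue is empty, return $0$. Otherwise remove an item of highest priority, breaking ties in favor of responses.
\item If the item is a response $y$, return $y$ and $\mu(y)$. Otherwise query it, insert its children, and go to step 2.
\end{enumerate}
We count model queries and treat the scalar computations of $\ell_i$ and $P$ as exact.

\section{Omitted Proofs}
\subsection{Two facts from convex analysis}
Let $F(u,\sigma)=f(u)+f^*(\sigma)-u\sigma$. It is nonnegative, and it vanishes when $\sigma=f'(u)$. Sums without an index run over $\mathcal Y$.

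\begin{lemma}\label{lem:dual}
$\Reg(\pi;R)=\min_\lambda\sum\mu\,F(\pi/\mu,R+\lambda)$.
\end{lemma}
\begin{proof}
For any policy $\pi'$ and any $\lambda$, nonnegativity of $F$ gives $\langle R,\pi'\rangle-\Omega(\pi')\le\sum\mu f^*(R+\lambda)-\lambda$. The function $g$ is an increasing bijection from $(-\infty,f'(\infty))$ to $(0,\infty)$. Hence some $\lambda$ makes $\pi'=\mu g(R+\lambda)$ a policy, and this pair gives equality. Now subtract $\langle R,\pi\rangle-\Omega(\pi)$.
\end{proof}

\begin{lemma}[{\cite[Section~23]{rock}}]\label{lem:support}
Let $\Phi$ be a closed proper convex function on $\mathbb R^n$, finite at $x$, and let $\eps>0$. Let $\partial_\eps\Phi(x)$ be the set of $R$ such that $\Phi(x')\ge\Phi(x)+\langle R,x'-x\rangle-\eps$ for all $x'$. Then, for every direction $e$,
\[
\sup_{R\in\partial_\eps\Phi(x)}\langle R,e\rangle=\inf_{t>0}\frac{\Phi(x+te)-\Phi(x)+\eps}{t}.
\]
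\end{lemma}

\subsection{Proof of Theorem~\ref{thm:key}}\label{app:key}
\textbf{Part (i).} Extend $\Omega$ by $+\infty$ outside the simplex. Then $\Reg(\pi_i;R_i)\le\eps_i$ means $R_i\in\partial_{\eps_i}\Omega(\pi_i)$. For $\eps_i>0$, apply Lemma~\ref{lem:support} in the direction $\mathbf 1_{y_0}-\mathbf 1_y$. Values $t>\pi_i(y)$ give $+\infty$, and the value at $t=\pi_i(y)$ is the limit from below. Writing the increment of $\Omega$ as an integral gives
\[
\inf_{R_i}\,[R_i(y)-R_i(y_0)]=\ell_i(\pi_i(y),\mu(y)).
\]
For $\eps_i=0$, Lemma~\ref{lem:dual} gives $R_i=f'(a_i)$ up to a constant. The integrand in~\eqref{eq:ell} decreases in $x$, so the supremum is approached as $t\to0$, and the same identity holds. The rewards $R_i$ are constrained separately, so the infima add.

\textbf{Properties of $\ell_i$.} We use four consequences of~\eqref{eq:ell}.
\begin{enumerate}[label=(\alph*),itemsep=0em]
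\item $-\infty<\ell_i(q,p)\le f'(q/p)-f'(a_i(y_0))$.
\item $\ell_i$ is nondecreasing and lower semicontinuous in $q$. Indeed, for fixed $t$ the expression is increasing and continuous in $q>t$.
\item $\ell_i$ is strictly decreasing in $p$. For $p'<p$, the difference $f'((q-x)/p')-f'((q-x)/p)$ is positive, and it has a positive minimum on $[0,q/2]$. At least half of $[0,t]$ lies in that interval, so the gain is bounded below uniformly in $t$.
\item $\ell_i(\theta q,\theta p)\ge\ell_i(q,p)$ for $\theta\ge1$, because $(\theta q-x)/(\theta p)\ge(q-x)/p$.
\end{enumerate}

\textbf{Part (ii).} Let $z$ be a prefix of a certified response $y\ne y_0$. By full support, some $\theta>1$ satisfies $\theta\mu(y)\le\mu(z)$ and $\theta\pi_i(y)\le\pi_i(z)$ for all $i$. Properties (b) and (d) give $P(z)\ge\theta\mu(y)>\mu(y)$.

Suppose $\OPT>0$. Until termination, the queue contains either an optimal response or a prefix of one, and such a prefix has priority above $\OPT$. (If $y_0$ is optimal, it is in the queue from the start.) By the tie-breaking rule, every removed prefix has priority above $\OPT$, and the first removed response is optimal. If $\OPT=0$, no response enters the queue and only prefixes of positive priority are removed. In both cases the search ends, because the tree is finite.

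For $z\in\mathcal Z$, there is $p\in(\OPT,\mu(z)]$ with $\sum_iw_i\ell_i(\pi_i(z),p)\ge C$. Thus $\mu(z)>\OPT$, and by (a), $\max_i\pi_i(z)\ge\OPT\cdot g(s(y_0)+C)$. At each of the $H$ depths, every policy has total prefix probability at most one. The bound on $|\mathcal Z|$ follows.

\textbf{Part (iii).} Take $z$ and $p$ as in the last paragraph, and choose $p'\in(\OPT,p)$. By (c) and then (b), for small $\eta>0$,
\[
\sum_iw_i\,\ell_i\big((1-\eta)\pi_i(z),p'\big)>C.
\]
Form a second instance by changing only the next-token distributions at $z$. Give $\eos$ probability $p'/\mu(z)<1$ under $\mu$ and $1-\eta$ under each $\pi_i$, and spread the remainder over the ordinary tokens. Since $z$ is not a prefix of $y_0$, the functions $\ell_i$ are unchanged. The response $z\eos$ is now certified and has reference probability $p'>\OPT$, so the two instances have different answers.

Run the decoder on both instances with the same random seed. The runs agree unless $z$ is queried. Both are correct with probability at least $1-2\gamma$, and in that event $z$ must have been queried.\qed

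\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
Fix $\pi$ and put $h=\pi/\mu$. If $\Omega(\pi)=\infty$, then $\rho_k(\pi)=U(\pi)=\infty$, so assume $\Omega(\pi)<\infty$. Let $\mathcal Q$ be the convex set of families $Q=(Q_y)_{y\in\mathcal Y}$, where each $Q_y$ is a finitely supported law of a vector $T\in(\operatorname{dom}f^*)^M$. Define
\[
\kappa_i(Q)=\sum\mu\,\mathbb E_{Q_y}F(a_i,T_i),\qquad J(Q,\lambda)=\sum\mu\,\mathbb E_{Q_y}F(h,w\cdot T+\lambda)\in[0,\infty].
\]
Let $\mathcal Q_\eps=\{Q:\kappa_i(Q)\le\eps_i\text{ for all }i\}$. The family $Q^0$ concentrated at $T_i=f'(a_i)$ has $\kappa_i(Q^0)=0$.

\textbf{Step 1: refinements.} We show that
\begin{equation}\label{eq:primal}
\rho_k(\pi)\uparrow\sup_{Q\in\mathcal Q_\eps}\inf_\lambda J(Q,\lambda).
\end{equation}
Take consistent rewards on the $k$-th refinement, and shift each so that its minimizer in Lemma~\ref{lem:dual} is $\lambda=0$. Their empirical laws over the copies of each response form some $Q\in\mathcal Q_\eps$, and the regret of $\pi$ is $\inf_\lambda J(Q,\lambda)$. Conversely, any $Q\in\mathcal Q_\eps$ whose probabilities are multiples of $2^{-k}$ defines consistent rewards with that regret. So $\rho_k(\pi)$ is the supremum over these $Q$, and it is nondecreasing in $k$.

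Given any $Q\in\mathcal Q_\eps$, round its probabilities down to multiples of $2^{-k}$ and move the remainder to $Q^0$. The result $Q'$ lies in $\mathcal Q_\eps$. Since $F\ge0$, we have $J(Q',\lambda)\ge(1-o(1))J(Q,\lambda)$ uniformly in $\lambda$ as $k\to\infty$. This proves~\eqref{eq:primal}.

\textbf{Step 2: exchanging supremum and infimum.} Because $J$ can be infinite, we give the usual connectedness argument (cf.~\cite{komiya}). Let $\gamma$ be any real number above the right side of~\eqref{eq:primal}; if there is none, the exchange is trivial. The function $J(Q,\cdot)$ is convex and lower semicontinuous. It tends to infinity as $|\lambda|\to\infty$, by $f^*(\sigma)\ge v\sigma-f(v)$ with $v=1/2$ and $v=2$. Thus $I_Q=\{\lambda:J(Q,\lambda)\le\gamma\}$ is a nonempty compact interval for each $Q\in\mathcal Q_\eps$.

For $Q,Q'\in\mathcal Q_\eps$, let $Q_\theta=(1-\theta)Q+\theta Q'$. Then $I_{Q_\theta}\subset I_Q\cup I_{Q'}$. Since $J\ge0$, the map $(\theta,\lambda)\mapsto J(Q_\theta,\lambda)$ is jointly lower semicontinuous. Hence the sets
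\[
\{\theta:I_{Q_\theta}\cap I_Q\ne\emptyset\}\quad\text{and}\quad\{\theta:I_{Q_\theta}\cap I_{Q'}\ne\emptyset\}
\]
are closed. They are nonempty and cover $[0,1]$, so they share some $\theta$. The interval $I_{Q_\theta}$ is connected, which forces $I_Q\cap I_{Q'}\ne\emptyset$. Pairwise intersecting compact intervals have a common point. Therefore $\inf_\lambda\sup_{\mathcal Q_\eps}J\le\gamma$, and the exchange is valid.

\textbf{Step 3: Legendre transform.} Write $F(h,\sigma)=\sup_{v>0}[f(h)-f(v)+(v-h)\sigma]$. Maximizing over each $T_i$ and using $f^{**}=f$ gives, for all $h\ge0$,
\begin{equation}\label{eq:point}
\sup_T\Big[F(h,w\cdot T+\lambda)-\sum_i\frac{w_i}{t_i}F(a_i,T_i)\Big]=W_{t,\lambda}(h;a).
\end{equation}
For fixed $\lambda$, we claim that
\begin{equation}\label{eq:lag}
\sup_{Q\in\mathcal Q_\eps}J(Q,\lambda)=\inf_{K\in(0,\infty)^M}\Big\{\sum_iK_i\eps_i+\sup_{Q\in\mathcal Q}\Big[J(Q,\lambda)-\sum_iK_i\kappa_i(Q)\Big]\Big\}.
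\end{equation}
The inequality ``$\le$'' is immediate, so assume that the left side is finite. Then $J(\cdot,\lambda)$ is finite on all of $\mathcal Q$, since a mixture of $Q^0$ with a small amount of any $Q$ is feasible. The objective and constraints are real and affine, and $Q^0$ is strictly feasible. Lagrange duality~\cite[Section~8.6]{luen} gives equality with $K\ge0$. As $\kappa_i\ge0$, increasing every $K_i$ by $\eta$ raises the dual objective by at most $\eta\sum_i\eps_i$, so we may require $K>0$.

The inner supremum in~\eqref{eq:lag} separates over $y$. With $K_i=w_i/t_i$, equations~\eqref{eq:primal}--\eqref{eq:lag} and Step 2 give $\rho_k(\pi)\uparrow U(\pi)$.

\textbf{Step 4: minimizing over policies.} Worst-case regret on a refinement is convex, lower semicontinuous and invariant under permutations of the copies of a response. Averaging over these permutations gives $\rho_k^\star=\min_\pi\rho_k(\pi)$. The sets $\{\pi:\rho_k(\pi)\le\sup_j\rho_j^\star\}$ are nonempty, compact and nested, so they have a common point. At that point $U\le\sup_j\rho_j^\star\le\V$. Hence $\V$ is attained and $\rho_k^\star\uparrow\V$. Finally, $W_{t,\lambda}$ is convex in $h$ by~\eqref{eq:point}. Replacing $h$ by its $\mu$-average on each level set of $a$ therefore does not increase $U$.\qed

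\subsection{Proof of Theorem~\ref{thm:clip}}\label{app:clip}
For consistent rewards, let $p_i\propto\mu e^{R_i}$ be the exact optima, so that $\KL{\pi_i}{p_i}\le\eps_i$. Let $m^\star=\prod_ip_i^{w_i}$. The optimal policy for $r$ is $\pi^\star\propto m^\star\propto\mu e^r$, and $\Reg(\pi;r)=\KL{\pi}{\pi^\star}$. Write $d(u,v)=u\log(u/v)-u+v\ge0$. For positive vectors $b,b'$ with totals $B,B'$,
\begin{equation}\label{eq:norm}
\sum d(b,b')=B\,\KL{b/B}{b'/B'}+d(B,B').
\end{equation}

\textbf{Part (i).} If $\delta=0$, then $\tilde m=m^\star$, so assume $\delta>0$. Expanding both sides shows that, at every response,
\[
d(\tilde m,m^\star)=\tilde m\log\frac{\tilde m}{m}+\sum_jw_j\frac{\tilde m}{\pi_j}\,d(\pi_j,p_j)+\Big[m^\star-\sum_jw_j\frac{\tilde m}{\pi_j}\,p_j\Big].
\]
The first term is nonpositive, and $\tilde m/\pi_j\le L_j$. If $\tilde m=m$, the bracket is nonpositive by AM--GM. Otherwise $\tilde m=L_i\pi_i$ for some $i$. Since $L_i^{w_i}\delta^{1-w_i}=1$, AM--GM gives
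\begin{equation}\label{eq:amgm}
m^\star=(L_ip_i)^{w_i}\prod_{j\ne i}(\delta p_j)^{w_j}\le w_iL_ip_i+\delta\sum_{j\ne i}w_jp_j,
\end{equation}
so the bracket is at most $\delta\sum_jw_jp_j$. Also $L_j\eps_j\le\delta$, because $\eps_j\le\delta^{1/w_j}$. Summing over responses,
\begin{equation}\label{eq:twodelta}
\sum d(\tilde m,m^\star)\le\sum_jw_jL_j\eps_j+\delta\le2\delta.
\end{equation}
Applying~\eqref{eq:amgm} with $\pi_j$ in place of $p_j$ gives $m\le\tilde m+\delta\sum_jw_j\pi_j$ at every response. Hence $\sum\tilde m\ge A-\delta$, and~\eqref{eq:norm} proves (i).

\textbf{Part (ii).} Let $\gamma=\sqrt{2\delta/\tilde m(\hat y)}$. We may assume $\gamma<1/4$. By~\eqref{eq:twodelta} and $d(u,v)\ge(\sqrt u-\sqrt v)^2$, we have $|\sqrt{\tilde m}-\sqrt{m^\star}|\le\sqrt{2\delta}$ everywhere. If $r(y)\ge r(\hat y)$, then
\[
\frac{\mu(\hat y)}{\mu(y)}\ge\frac{m^\star(\hat y)}{m^\star(y)}\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^2\ge1-4\gamma.
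\]

\textbf{Part (iii).} Choose $\pi,t,\lambda$ for which the expression in~\eqref{eq:U} is at most $\V'$. At each response, put
\[
b=e^\lambda\prod_ia_i^{w_i},\qquad\bar h=\min_i\frac{a_i}{t_i},\qquad\tilde h=\min\{b,\bar h\}.
\]
Then $\mu\tilde h=e^\lambda\tilde m$ for the levels $L_i=e^{-\lambda}/t_i$. We first show that $\tilde h$ minimizes $W=W_{t,\lambda}(\cdot\,;a)$. This function is nonnegative, and it is infinite above $\bar h$. For $0\le h\le\bar h$,
\[
W(h)=\sup_{v>0}\int_h^vG_h(x)\,dx,\qquad G_h(x)=\lambda+\sum_iw_i\log\Big(t_i+\frac{a_i-t_ih}{x}\Big).
\]
The integrand is nonincreasing in both $x$ and $h$, and $G_h(h)=\log(b/h)$ for $h>0$. For $h\le\tilde h$, it follows that $W(h)=\int_h^\infty(G_h)_+$, which is nonincreasing in $h$. This proves the claim when $\tilde h=\bar h$. When $\tilde h=b$, it gives $W(\tilde h)=0$, and the claim holds again.

Now use~\eqref{eq:point} at $\tilde h$ with $T_i=f'(p_i/\mu)$. Since $F(u,f'(v))=d(u,v)$,
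\[
\sum d(\mu\tilde h,e^\lambda m^\star)\le\sum_i\frac{w_i\eps_i}{t_i}+\sum\mu W(\tilde h)\le\V'.
\]
Next let $h=\pi/\mu$, which satisfies $h\le\bar h$. Equation~\eqref{eq:point} with $T_i=f'(a_i)$ gives $W(h)\ge d(h,b)$. Also $d(h,b)\ge(h-b)^2/(2h)$ when $h\ge b$. By Cauchy--Schwarz,
\[
\sum\mu\tilde h\ge\sum\mu\min\{h,b\}=1-\sum\mu\,(h-b)_+\ge1-\sqrt{2\V'}.
\]
Equation~\eqref{eq:norm} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Relabel so that $\delta=\eps_1^{w_1}$, and put $\zeta=A^{1/(1-w_1)}$. On $\mathcal Y=\{y',y''\}$, take $\pi_1=(1-\eta,\eta)$ and $\pi_j=(\zeta,1-\zeta)$ for $j\ge2$, with any reference policy. The overlap tends to $A$ as $\eta\to0$. We specify rewards through their exact optima. Let $p_j=\pi_j$ for $j\ge2$, and consider two choices of $p_1$:
\[
\text{(low)}\quad p_1(y'')=\eta e^{-\eps_1/\eta},\qquad\qquad\text{(high)}\quad p_1(y')=(1-\eta)e^{-\eps_1}.
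\]
In each case, one term of $\KL{\pi_1}{p_1}$ is at most $\eps_1$ and the other is negative. Both choices are therefore consistent.

Under the low choice, $-\log\pi^\star(y'')\ge w_1\eps_1/\eta-O(1)$. Uniformly in $\pi$,
\[
\rho(\pi)\ge\pi(y'')\,w_1\eps_1/\eta-O(1).
\]
Since $\pi_w(y'')=\Theta(\eta^{w_1})$ and $w_1<1$, we get $\rho(\pi_w)\to\infty$. Moreover, along any sequence of policies with bounded worst-case regret, $\pi(y'')\to0$. Their regret under the high choice then tends to
\[
\lim_{\eta\to0}\big[-\log\pi^\star(y')\big]=\log\Big(1+\frac{(e^{\eps_1}-1)^{w_1}(1-\zeta)^{1-w_1}}{A}\Big).
\]
The stated bound follows from $e^{\eps_1}-1\ge\eps_1$ and $(1-\zeta)^{1-w_1}\ge1-\zeta^{1-w_1}=1-A$.

For the last claim, write $\eps=\eps_1=\eps_2=\delta^2$. Take $\pi_1=(A,\eta,1-A-\eta)$ and $\pi_2=(A,1-A-\eta,\eta)$. Lowering either entry $\eta$ to $\eta e^{-\eps/\eta}$, and scaling up the other entries of that policy, is consistent. As above, policies with bounded worst-case regret must concentrate on the first response. It is also consistent to multiply the two other entries of each base policy by $e^{-\eps}$ and move the freed mass to its entry $\eta$. The regret then tends to $\log\big(1+2\sqrt{(e^\eps-1)(1-A)}/A\big)$, which is at least the claimed bound.\qed

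\subsection{Proof of Theorem~\ref{thm:other}}\label{app:other}
Fix a policy $\pi$ with $\Omega(\pi)<\infty$, and let $\phi(\lambda)=\sum\mu F(\pi/\mu,s+\lambda)$. Wherever $\Lambda$ is defined, $\phi'=\Lambda-1$. Since $\phi(\lambda_0)\ge0$,
\begin{equation}\label{eq:phi}
\phi(\lambda)\ge\int_{\lambda_0}^\lambda(\Lambda(x)-1)\,dx.
\end{equation}
The hypothesis on $f''$ gives, locally uniformly in $x>0$,
\begin{equation}\label{eq:slow}
f'(xu)-f'(u)\to c\log x\qquad(u\to\infty).
\end{equation}

\textbf{Part (i).} By~\eqref{eq:slow} with $c=0$, the derivative in $v$ of the expression in~\eqref{eq:W} tends to $\lambda$ as $v\to\infty$. So $W_{t,\lambda}=\infty$ when $\lambda>0$. When $\lambda\le0$, equations~\eqref{eq:point} and~\eqref{eq:phi} give $\sum\mu W_{t,\lambda}\ge\phi(\lambda)\ge\int_0^{\lambda_0}(1-\Lambda)$. This bounds $U(\pi)$ for every $\pi$.

\textbf{Part (ii).} Here $f'(\infty)=\infty$, so $g$ is defined on $\mathbb R$. Relabel so that $\delta=\eps_1^{w_1}$. On $\{y',y''\}$, take
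\[
\mu(y'')=\xi,\qquad\pi_1(y'')=\eta:=\eps_1/c,\qquad\pi_j(y'')=1/2\quad(j\ge2).
\]
As $\xi\to0$, equation~\eqref{eq:slow} gives $\xi g(f'(1/\xi)+x)\to e^{x/c}$ locally uniformly. Define
\[
D(\sigma,b)=\frac\xi2\big[f^*(\sigma+b)+f^*(\sigma-b)-2f^*(\sigma)\big]=\frac\xi2\int_0^b[g(\sigma+x)-g(\sigma-x)]\,dx\ \ge0.
\]
Let $Q$ agree with $Q^0$, except that at $y''$ the coordinate $T_1$ equals $f'(a_1(y''))\pm c$ with equal probabilities. As $\xi\to0$,
\[
\kappa_1(Q)=D\big(f'(a_1(y'')),c\big)\to c\eta(\cosh1-1)<\eps_1.
\]
Thus $Q\in\mathcal Q_\eps$ for small $\xi$. Also $J(Q,\lambda)=\phi(\lambda)+D(s(y'')+\lambda,w_1c)$, where, locally uniformly in $\lambda$,
\[
D(s(y'')+\lambda,w_1c)\to c\,(\cosh w_1-1)\,e^{\lambda/c}\,2^{w_1-1}\eta^{w_1}.
\]

Let $\bar\lambda=(1-w_1)(f'(1)-f'(1/2))$. As $\xi\to0$ and then $\eta\to0$, the function $\Lambda(\lambda)$ converges locally uniformly to $g(f'(1)+\lambda-\bar\lambda)$. Hence $\lambda_0\to\bar\lambda$, which bounds $|\lambda_0|$. Take $\eta$ small, and then $\xi$ small. For $|\lambda-\bar\lambda|\ge1$, equation~\eqref{eq:phi} bounds $\phi(\lambda)$ below by a positive constant. For $|\lambda-\bar\lambda|\le1$, the term $D$ is at least a positive constant times $\eta^{w_1}=c^{-w_1}\delta$. Both constants depend only on $f$ and $w$. By~\eqref{eq:primal} and Theorem~\ref{thm:minimax}, $U(\pi)\ge\inf_\lambda J(Q,\lambda)\ge c_2\delta$ for every $\pi$.\qed

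\end{document}
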